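# Minimax-Optimal Contextual Learning with Concave Rewards and Lipschitz Policies in O(n) Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider an agent that sees IID contexts in $\mathbb R^d$, plays actions in $\mathbb R^k$, and receives noisy gradients of a concave reward. The gradient is bounded and Lipschitz in the context, and the noise has bounded variance. The agent competes with a class of uniformly bounded, uniformly Lipschitz policies formed from $n$ basis functions with box-constrained coefficients. Najjar, Baharav and Bistritz obtained regret $O(T^{\frac{d+1}{d+2}})$ for this problem with $O(n)$ memory. We introduce Anchorgrad, which has the same memory and per-round cost. For $d\ge3$ its regret is
$$O\Big(\min\big\{\sqrt T\,n^{\frac12-\frac1d},\ T^{\frac d{d+2}}\big\}\Big),$$
with no further dependence on $n$ or $k$. We prove a matching worst-case lower bound for every $n$ and $T$, valid even with unlimited memory. In contrast, any algorithm that selects a policy from the class before seeing the context can be forced to incur $\Omega(T^{1-1/d})$ regret when $n\ge T$. We also determine the minimax rate for $d=1$ and, when the noise may depend on the context, for $d=2$.

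## KEYWORDS

Contextual learning, Stochastic optimization, Minimax regret

## 1 INTRODUCTION

A controller that sets a continuous action after reading a measurement, such as demand or temperature, faces a contextual learning problem. It may never see the same context twice, so it must transfer what it learns between nearby contexts. If it runs for a long time, it must also do so without storing its history.

Najjar, Baharav and Bistritz [13] address both needs by restricting the benchmark to policies built from $n$ basis functions. Their algorithm, Congrad, spreads each observed gradient over nearby contexts with a kernel. It uses $O(n)$ memory and has regret $O(T^{\frac{d+1}{d+2}})$, independently of the action dimension. The same exponent appears in [1, 10], where the agent observes reward values and competes with the best action for each context. Those results concern a different problem.

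Two existing techniques already improve this exponent in the model of [13]. The first is projected gradient ascent on the coefficients [18]. It gives $O(\sqrt T)$ regret for a fixed class, with a constant that grows polynomially in $n$. We do not claim this rate as new. The second is chaining [3, 11], which competes with all scalar Lipschitz policies at the rate $T^{1-1/d}$ for $d\ge3$, using memory that grows with $T$. That rate is optimal for adversarial losses [8]; see [6] for a recent account.

We determine the optimal joint dependence on $n$ and $T$, and attain it with $O(n)$ memory. We keep the main assumptions of [13]: IID contexts, concave rewards, and bounded gradients that are Lipschitz in the context. For $d\ge3$, and classes with a common bound on the size and Lipschitz constant of their policies, the rates compare as follows.

| Method | Regret | Memory |
|---|---|---|
| Congrad [13] | $O(T^{\frac{d+1}{d+2}})$ | $O(n)$ |
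| Chaining tree, $k=1$ [11] | $O(T^{\frac{d-1}{d}})$ | $O(T)$ |
| **Anchorgrad (Theorem 1)** | $O(\min\{\sqrt T n^{\frac12-\frac1d},T^{\frac d{d+2}}\})$ | $O(n)$ |
| Any algorithm (Theorem 2) | $\Omega(\min\{\sqrt T n^{\frac12-\frac1d},T^{\frac d{d+2}}\})$ | unlimited |
| Any proper algorithm (Theorem 3) | $\Omega(\min\{\sqrt T n^{\frac12-\frac1d},T^{\frac{d-1}d}\})$ | unlimited |

Note that $\frac d{d+2}<\frac{d-1}d<\frac{d+1}{d+2}$. An algorithm is *proper* if it selects a policy from the class before seeing each context and then follows it. Congrad and gradient ascent are proper, so no tuning of either achieves our bound.

The new ingredient is an *anchor*. We divide the context set into cells and evaluate the current policy at the first context observed in the current cell. For cells of diameter $h$, the obvious bound on the cost of this substitution is $O(h)$ per round. However, the anchor and the current context are exchangeable. The first-order error therefore cancels in expectation, leaving $O(h^2)$. This needs no context density, no strong concavity, and no Lipschitz continuity of the gradient in the action.

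The exponent $\frac d{d+2}$ is familiar from well-specified least-squares regression [15]. It also arises in estimating a Lipschitz density in Wasserstein distance [14], where the smoothness of the density and of the test function add up. That effect motivated our approach. The other tools we use are known, and we credit them where they appear.

Finally, Theorem 4 extends the rate $T^{\frac d{d+2}}$, for $d\ge3$, to adversarial contexts and to all Lipschitz policies with values in a bounded convex set. This extension uses $O(kT^{\frac d{d+2}})$ memory.

## 2 PROBLEM FORMULATION

The context set $C$ is compact, and after rescaling we take $C\subseteq[0,1]^d$. The reward $r:\mathbb R^k\times C\to\mathbb R$ is measurable and unknown. In round $t$ the agent sees $c_t\in C$, plays $y_t\in\mathbb R^k$, and receives
$$g_t=\nabla_xr(y_t,c_t)+\epsilon_t .$$
Given $\phi_1,\dots,\phi_n:C\to\mathbb R^k$ and $M>0$, the policy class and its set of actions are
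$$\Pi=\Big\{\sum_{i=1}^n\gamma_i\phi_i:\|\gamma\|_\infty\le M\Big\},\qquad \mathcal X_\Pi=\{\pi(c):\pi\in\Pi,\ c\in C\}.$$
Let $\pi^*=\sum_i\gamma_i^*\phi_i$ maximize the expected reward over $\Pi$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\big[r(\pi^*(c_t),c_t)-r(y_t,c_t)\big].$$
Unmarked norms are Euclidean, and $\lesssim$ hides only absolute constants.

The first two assumptions relax those of [13], which requires a density bounded above and below, and IID noise.

**Assumption 1.** *Each $c_t$ is drawn from the same unknown distribution on $C$, independently of the past.*

**Assumption 2.** *Conditionally on the past, $c_t$ and $y_t$, the noise $\epsilon_t$ has mean zero and $\|\epsilon_t\|^2$ has mean at most $\sigma^2$.*

The next two concern the reward.

**Assumption 3.** *Each $r(\cdot,c)$ is concave and differentiable, and $\|\nabla_xr\|\le G$ on $\mathcal X_\Pi\times C$.*

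**Assumption 4.** *For all $c,c'\in C$ and $x\in\mathcal X_\Pi$,*
$$\|\nabla_xr(x,c)-\nabla_xr(x,c')\|\le L\|c-c'\|.$$
*If $C$ is not convex, this holds for all $x$ in the convex hull of $\mathcal X_\Pi$.*

The last clause is the only requirement that is absent from [13]. Theorem 1 also gives a bound that does not use Assumption 4 at all.

**Assumption 5.** *Every $\pi\in\Pi$ is $\Lambda$-Lipschitz and satisfies $\sup_c\|\pi(c)\|\le R$.*

If each $\phi_i$ is $L'$-Lipschitz, as in [13], this holds with $\Lambda\le nML'$ and a finite $R$. These constants can grow with $n$ along a given family of bases. Our statements about the dependence on $n$ hold $R,\Lambda,G,L,\sigma$ fixed. The upper bounds do not require an orthogonal basis.

## 3 ANCHORGRAD: GRADIENT ASCENT AT ANCHOR CONTEXTS

Let $\mathcal P_0=\{[0,1]^d\}$. Obtain the partition $\mathcal P_{j+1}$ by halving every cell of $\mathcal P_j$ along one coordinate, taking the coordinates in cyclic order. Then $\mathcal P_j$ has $2^j$ cells, each of diameter at most
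$$\delta_j=2\sqrt d\,2^{-j/d}.$$
Algorithm 1 runs coordinate-wise AdaGrad [5, 12] in epochs of doubling length. It uses anchors whenever they fit in $n$ memory words.

> **Algorithm 1: Anchorgrad**
>
> **Input:** $\phi_1,\dots,\phi_n$ and $M$.
>
> **For** $N=1,2,4,\dots$:
>
> 1. Set $J=\lceil\frac d{d+2}\log_2N\rceil$. Call the epoch *anchored* if $d2^J\le n$.
> 2. Set $\gamma=v=0\in\mathbb R^n$ and erase all anchors.
> 3. **For** $t=N,\dots,2N-1$:
>    - Observe $c_t$. If the epoch is not anchored, set $z_t=c_t$.
>    - If it is anchored, find the cell of $\mathcal P_J$ containing $c_t$. If this cell has no anchor, store $c_t$ as its anchor. Let $z_t$ be the cell's anchor.
>    - Play $y_t=\sum_i\gamma_i\phi_i(z_t)$ and receive $g_t$.
>    - For each $i$, set $u_{i,t}=\langle g_t,\phi_i(z_t)\rangle$ and $v_i\leftarrow v_i+u_{i,t}^2$. If $v_i>0$, set
>      $$\gamma_i\leftarrow\mathrm{Proj}_{[-M,M]}\big(\gamma_i+\sqrt2\,Mu_{i,t}/\sqrt{v_i}\big).$$

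The algorithm keeps $O(n)$ numbers between rounds and needs $O(k+d)$ working space. A round takes $O(nk+d)$ operations and $2n$ basis evaluations. This is $O(n(k+d))$ when an evaluation costs $O(k+d)$. No integrals are computed, and none of $T,R,\Lambda,G,L,\sigma$ is needed. All actions lie in $\mathcal X_\Pi$, although the map $c_t\mapsto y_t$ need not belong to $\Pi$.

To state the results, let $S=\sqrt{G^2+\sigma^2}$ and, for $q\ge1$,
$$n_T=\min\{n,T^{\frac d{d+2}}\},\qquad \rho_d(q)=\begin{cases}1,&d=1,\\ \sqrt{\log_2(2q)},&d=2,\\ q^{\frac12-\frac1d},&d\ge3.\end{cases}$$

**Theorem 1 (Anchorgrad Regret Bound).** *Under Assumptions 1–5, Algorithm 1 satisfies, for all $T\ge1$,*
$$\mathrm{Reg}_T\lesssim\big(SR+d(S+L)\Lambda\big)\sqrt T\,\rho_d(n_T).\tag{1}$$
*If Assumption 4 is dropped, it still satisfies*
$$\mathrm{Reg}_T\lesssim S(R+d\Lambda)\min\big\{\sqrt{nT},\,T^{\frac{d+1}{d+2}}\big\}.\tag{2}$$

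For the lower bounds, a *unit instance* is one that satisfies Assumptions 1–5 with $C=[0,1]^d$, $M=1$ and $R,\Lambda,G,L,\sigma\le1$. We also require $n$ nonzero basis functions that are orthogonal in $L^2(C)$, a context density with values in $[\frac78,\frac98]$, and a reward that is Lipschitz in $c$. A unit instance with IID noise thus belongs to the model of [13]. Below, $\kappa_d>0$ depends only on $d$.

**Theorem 2 (Optimality).** *For all $d,n,T$ there is a class $\Pi$ such that every algorithm has*
$$\mathrm{Reg}_T\ge\kappa_d\sqrt T\,\rho_d(n_T)$$
*on some unit instance with this class. For $d\ne2$ the instances have $k=1$ and IID Gaussian noise. For $d=2$ they have $k=n$ and noise whose direction depends on the context. For $d=2$, $k=1$ and IID noise, the lower bound $\kappa_2\sqrt T$ holds.*

We leave open whether the factor $\sqrt{\log n_T}$ is necessary for $d=2$ with IID noise.

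**Theorem 3 (Proper Algorithms).** *For all $d\ge3$, $n$ and $T$ there is a class $\Pi$ with $k=1$ such that every proper algorithm has*
$$\mathrm{Reg}_T\ge\kappa_d\sqrt T\min\{n,T\}^{\frac12-\frac1d}$$
*on some noiseless unit instance with this class. Algorithm 1 with anchors disabled is proper, and attains this order on all unit instances.*

**Remark.** The exponent in [13] is tight for Congrad's step sizes $\eta_t=t^{-\frac{d+1}{d+2}}$. Take $n=k=M=1$, $\phi_1\equiv1$, initial coefficient $0$, and no noise. Let $r(x,c)=\beta x$ with $\beta=1/(2\sum_{t\le T}\eta_t)$. Round $t$ adds $\eta_t\beta$ to the coefficient, so it stays at most $1/2$. The regret is at least $\beta T/2\ge T^{\frac{d+1}{d+2}}/(4d+8)$.

**Theorem 4 (All Lipschitz Policies).** *Let $d\ge3$, and let $\mathcal K\subset\mathbb R^k$ be a nonempty closed convex set on which $\|x\|\le R$. Suppose Assumptions 2–4 hold with $\mathcal K$ in place of $\mathcal X_\Pi$. Each $c_t$ may be chosen adversarially from the past. There is an algorithm that, given $T,R,\Lambda$ and $\mathcal K$, plays in $\mathcal K$, stores $O(kT^{\frac d{d+2}})$ numbers, and satisfies*
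$$\mathbb E\sup_\pi\sum_{t=1}^T\big[r(\pi(c_t),c_t)-r(y_t,c_t)\big]\lesssim\big(SR+d(S+L)\Lambda\big)T^{\frac d{d+2}},$$
*where the supremum is over all $\Lambda$-Lipschitz maps $\pi:C\to\mathcal K$.*

## 4 REGRET ANALYSIS

### 4.1 The cost of anchoring

**Lemma 1.** *For each fixed $\pi\in\Pi$ and each round $t$ of an anchored epoch,*
$$\mathbb E\big[r(\pi(c_t),c_t)-r(\pi(z_t),c_t)\big]\le\tfrac12L\Lambda\delta_J^2 .$$

*Proof.* Write $F(c,c')=r(\pi(c),c)-r(\pi(c'),c)$. Concavity and the gradient bound at $\pi(c)$ and $\pi(c')$ give
$$|F(c,c')|\le G\Lambda\|c-c'\|,\tag{3}$$
so $F$ is bounded.

Fix $c,c'$ and put $H(x)=r(x,c)-r(x,c')$. This function is continuously differentiable, because differentiable concave functions are. Join $\pi(c')$ to $\pi(c)$ by a path of length at most $\Lambda\|c-c'\|$. If $C$ is convex, use the image under $\pi$ of the segment $[c',c]$. Otherwise use the straight segment. In either case Assumption 4 gives $\|\nabla H\|\le L\|c-c'\|$ on the path. Hence
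$$F(c,c')+F(c',c)=H(\pi(c))-H(\pi(c'))\le L\Lambda\|c-c'\|^2.\tag{4}$$

If round $t$ is the epoch's first visit to its cell, then $z_t=c_t$ and $F(c_t,z_t)=0$. Otherwise exactly one of the events
$$E_{s,Q}=\{c_s\in Q,\ c_t\in Q,\ c_u\notin Q\text{ for }N\le u<s\},\qquad N\le s<t,\ Q\in\mathcal P_J,$$
occurs, and on it $z_t=c_s$. Swapping $c_s$ and $c_t$ preserves both $E_{s,Q}$ and the joint law of the contexts. Therefore, by (4),
$$\mathbb E[\mathbf 1_{E_{s,Q}}F(c_t,c_s)]=\tfrac12\mathbb E\big[\mathbf 1_{E_{s,Q}}\big(F(c_t,c_s)+F(c_s,c_t)\big)\big]\le\tfrac12L\Lambda\delta_J^2\,\mathbb P(E_{s,Q}).$$
Sum over $s$ and $Q$. ∎

### 4.2 The cost of learning the coefficients

We recall the standard bound for adaptive step sizes [5, 12].

**Lemma 2.** *Let $W$ be a closed convex set of diameter at most $D$, and let $u_1,\dots,u_\tau$ be arbitrary vectors. Put $v_s=\sum_{j\le s}\|u_j\|^2$ and $\eta_s=D/\sqrt{2v_s}$. Start at $w_1\in W$ and set $w_{s+1}=\mathrm{Proj}_W(w_s+\eta_su_s)$, making no move while $v_s=0$. Then for all $w\in W$,*
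$$\sum_{s\le\tau}\langle u_s,w-w_s\rangle\le D\sqrt{2v_\tau}.$$

*Proof.* Discard the rounds with $v_s=0$. Since projection is nonexpansive,
$$\langle u_s,w-w_s\rangle\le\frac{\|w_s-w\|^2-\|w_{s+1}-w\|^2}{2\eta_s}+\frac{\eta_s}2\|u_s\|^2.$$
The steps are nonincreasing, so the first terms sum to at most $D^2/(2\eta_\tau)=D\sqrt{v_\tau/2}$. The second terms have the same bound, because $\sum_s\|u_s\|^2/\sqrt{v_s}\le2\sqrt{v_\tau}$. ∎

The next inequality is deterministic, so it applies to adaptively generated gradients. Its first step, which bounds AdaGrad's guarantee on a box by an empirical Rademacher complexity, is noted in [7]. We then use chaining. For $d=2$ we use Fourier smoothing in the manner of [2].

**Lemma 3.** *Let $z_1,\dots,z_\tau\in C$ take at most $m$ distinct values, and let $g_1,\dots,g_\tau\in\mathbb R^k$. Put $V=\sum_t\|g_t\|^2$ and $q=\min\{n,m\}$. Then*
$$M\sum_{i=1}^n\Big(\sum_t\langle g_t,\phi_i(z_t)\rangle^2\Big)^{1/2}\lesssim\big(R+\sqrt d\,\Lambda\rho_d(q)\big)\sqrt V .$$

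*Proof.* Let $\xi_t$ be independent uniform signs, and write $Z(f)=\sum_t\xi_t\langle g_t,f(z_t)\rangle$. Khintchine's inequality [16] states that $(\sum_ta_t^2)^{1/2}\le\sqrt2\,\mathbb E|\sum_t\xi_ta_t|$ for real $a_t$. The left side of the lemma is therefore at most
$$\sqrt2\,\mathbb E\,M\sum_i|Z(\phi_i)|=\sqrt2\,\mathbb E\sup_{\pi\in\Pi}Z(\pi).$$

We will use the following bound several times. Suppose the indices $t$ are split into $s$ fixed groups $I$. Suppose that, for every $f$ in a family $\mathcal F$, the vector $f(z_t)$ has norm at most $a$ and is constant on each group. Then, by Cauchy–Schwarz,
$$\mathbb E\sup_{f\in\mathcal F}Z(f)\le a\sum_I\mathbb E\Big\|\sum_{t\in I}\xi_tg_t\Big\|\le a\sqrt{sV}.\tag{5}$$

Choose a point of $C$ in every cell that meets $C$. Let $b_j(z)$ be the point chosen in the cell of $\mathcal P_j$ containing $z$. With $\ell=\lfloor\log_2q\rfloor$, split $\pi$ into the coarse part $\pi\circ b_\ell$ and the residual $f_\pi=\pi-\pi\circ b_\ell$.

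*The residual.* We have $\|f_\pi(z)\|\le a:=\Lambda\delta_\ell$, so (5) gives $\mathbb E\sup_\pi Z(f_\pi)\le a\sqrt{mV}$.

Moreover, $f_\pi$ is linear in the coefficients of $\pi$. The vectors $(\langle g_t,f_\pi(z_t)\rangle)_{t\le\tau}$ thus lie in a fixed subspace of dimension at most $n$, and they have norm at most $a\sqrt V$. The projection of $\xi$ onto this subspace has expected squared norm at most $n$. This gives the second bound $a\sqrt{nV}$. Since $\delta_\ell\le4\sqrt d\,q^{-1/d}$,
$$\mathbb E\sup_\pi Z(f_\pi)\le a\sqrt{qV}\le4\sqrt d\,\Lambda\rho_d(q)\sqrt V.$$

*The coarse part for $d\ne2$.* Write
$$\pi\circ b_\ell=\pi\circ b_0+\sum_{j=1}^\ell(\pi\circ b_j-\pi\circ b_{j-1}).$$
The $j$th increment is constant on the cells of $\mathcal P_j$ and has norm at most $\Lambda\delta_{j-1}$. By (5),
$$\mathbb E\sup_\pi Z(\pi\circ b_\ell)\le\Big(R+2\sqrt{2d}\,\Lambda\sum_{j=0}^{\ell-1}2^{j(\frac12-\frac1d)}\Big)\sqrt V.$$
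The geometric sum has ratio $2^{-1/2}$ for $d=1$ and ratio at least $2^{1/6}$ for $d\ge3$. In both cases it is at most $10\rho_d(q)$.

*The coarse part for $d=2$.* By Kirszbraun's theorem [9], a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $\pi$ to $[0,1]^2$ and project its values onto the ball of radius $R$. Then reflect repeatedly across the sides of the square. This gives a $\Lambda$-Lipschitz extension $f:\mathbb R^2\to\mathbb R^k$ that is bounded by $R$ and has period 2 in each coordinate.

Let $\tilde f(z)=\mathbb Ef(z+\zeta/\sqrt q)$, where $\zeta$ is standard normal in $\mathbb R^2$. Then $\|f-\tilde f\|\le\Lambda\sqrt{2/q}$ everywhere. Since $b_\ell$ takes at most $q$ values, (5) bounds the contribution of $(f-\tilde f)\circ b_\ell$ by $\Lambda\sqrt{2V}$.

Let $\nu$ range over the frequency lattice of 2-periodic functions. Then
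$$\tilde f(z)=\sum_\nu\hat f(\nu)e^{-\|\nu\|^2/(2q)}e^{\mathrm i\langle\nu,z\rangle},\qquad\|\hat f(0)\|\le R,\qquad\sum_\nu\|\nu\|^2\|\hat f(\nu)\|^2\le2\Lambda^2.$$
The last bound is Parseval's identity applied to the two partial derivatives of $f$. Put $U_\nu=\sum_t\xi_te^{\mathrm i\langle\nu,b_\ell(z_t)\rangle}g_t$, so that $\mathbb E\|U_\nu\|^2=V$. Cauchy–Schwarz gives, for every $\pi$,
$$Z(\tilde f\circ b_\ell)\le R\|U_0\|+\sqrt2\,\Lambda\Big(\sum_{\nu\ne0}\frac{e^{-\|\nu\|^2/q}}{\|\nu\|^2}\|U_\nu\|^2\Big)^{1/2}.$$
The $j$th square shell of the lattice has $8j$ points, each of norm at least $j$. Hence
$$\sum_{\nu\ne0}\|\nu\|^{-2}e^{-\|\nu\|^2/q}\le8\sum_{j\ge1}j^{-1}e^{-j^2/q}\lesssim\log(2q).$$
Jensen's inequality now gives $\mathbb E\sup_\pi Z(\tilde f\circ b_\ell)\lesssim(R+\Lambda\rho_2(q))\sqrt V$. ∎

### 4.3 Proof of Theorem 1

Fix an epoch with $N\le T$. Sums over $t$ below run over its rounds up to $T$. Put $a=N^{\frac d{d+2}}$, so that $a\le2^J<2a$ and $\sqrt N=a^{\frac12+\frac1d}$. The regret of the epoch is $A_N+B_N$, where
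$$A_N=\sum_t\mathbb E[r(\pi^*(c_t),c_t)-r(\pi^*(z_t),c_t)],\qquad B_N=\sum_t\mathbb E[r(\pi^*(z_t),c_t)-r(y_t,c_t)].$$

*Bounding $A_N$.* If the epoch is not anchored, then $A_N=0$. If it is anchored, then $a\le n$, so $a\le n_T$. Lemma 1 gives
$$A_N\le2dL\Lambda Na^{-2/d}=2dL\Lambda\sqrt N\,a^{\frac12-\frac1d}\le2dL\Lambda\sqrt N\rho_d(n_T).\tag{6}$$

*Bounding $B_N$.* Let $\gamma_{i,t}$ be the coefficients used in round $t$. The vector $\pi^*(z_t)-y_t$ is determined by the past and $c_t$. Concavity, Assumption 2, and Lemma 2 applied to each coordinate give
$$B_N\le\mathbb E\sum_t\langle g_t,\pi^*(z_t)-y_t\rangle=\mathbb E\sum_i\sum_tu_{i,t}(\gamma_i^*-\gamma_{i,t})\le2\sqrt2\,\mathbb E\,M\sum_i\Big(\sum_tu_{i,t}^2\Big)^{1/2}.\tag{7}$$

Apply Lemma 3 on each sample path. In an anchored epoch the $z_t$ take at most $2^J<2a$ values. In any other epoch $n<d2^J<2da$. In both cases $q\le\min\{n,2da\}\le2d\,n_T$, and hence $\rho_d(q)\le\sqrt{2d}\,\rho_d(n_T)$. Since $y_t\in\mathcal X_\Pi$, we also have $\mathbb E\|g_t\|^2\le S^2$, so $\mathbb E\sqrt V\le S\sqrt N$. Therefore
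$$B_N\lesssim S\big(R+d\Lambda\rho_d(n_T)\big)\sqrt N.\tag{8}$$

The sum of $\sqrt N$ over the epochs with $N\le T$ is at most $4\sqrt T$. Adding (6) and (8) proves (1).

The bounds (3) and (8) do not use Assumption 4. In an anchored epoch, (3) gives
$$A_N\le NG\Lambda\delta_J\le2\sqrt d\,G\Lambda\sqrt{Na}\le2\sqrt d\,G\Lambda\sqrt{Nn_T}.$$
Since $\rho_d(n_T)\lesssim\sqrt{n_T}$ and $\sqrt{Tn_T}=\min\{\sqrt{nT},T^{\frac{d+1}{d+2}}\}$, this proves (2). ∎

## 5 LOWER BOUNDS

We use Assouad's method [17]. Include the algorithm's random seed in the history. The history before round $t$ then determines a map $y_t(\cdot)$ from the next context to the action.

**Lemma 4.** *Consider instances indexed by $\omega\in\{\pm1\}^m$. Suppose that:*

*(i) if $\omega,\omega'$ differ in one sign, the laws of the $T$-round history have Kullback–Leibler divergence at most $1/8$;*

*(ii) for each $t$ there is $\hat\omega_t\in\{\pm1\}^m$, a function of the history before round $t$, such that the conditional expected regret of round $t$ is at least $\Delta\cdot|\{i:\hat\omega_{t,i}\ne\omega_i\}|$.*

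*Then $\mathrm{Reg}_T\ge\frac38Tm\Delta$ for some $\omega$.*

*Proof.* By Pinsker's inequality, the two laws in (i) have total variation distance at most $1/4$. If $\omega,\omega'$ differ in sign $i$, the error probabilities of $\hat\omega_{t,i}$ under them thus sum to at least $3/4$. Average over $\omega$ and sum over $i$ and $t$. ∎

**A class of bumps.** Let $s\ge1$ be an integer with $m=s^d\le n$, and put $h=1/s$. Divide $[0,1]^d$ into $m$ cubes of side $h$, with centers $o_1,\dots,o_m$. Writing $e_i$ for the coordinate vectors, define
$$\psi(u)=\big(\tfrac18-\|u-\tfrac18e_1\|\big)_+-\big(\tfrac18-\|u+\tfrac18e_1\|\big)_+ .$$
This function is 1-Lipschitz, is bounded by $1/8$, vanishes for $\|u\|\ge1/4$, and has integral zero. Put $\kappa=\int\psi^2\in(0,\frac1{64}]$.

For $i\le m$ let $\phi_i(c)=h\psi((c-o_i)/h)$, so that $\int\phi_i^2=\kappa h^{d+2}$. For $i>m$ use smaller rescaled copies of $\psi$, with disjoint supports in the unused part of $[0,1]^d$. All supports are disjoint. The basis is therefore orthogonal, and $M=1$ gives $R\le1/8$ and $\Lambda\le1$.

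### 5.1 Proof of Theorem 2

*Scalar actions and IID noise.* Use the bump class, with $s=\lfloor n_T^{1/d}\rfloor$ if $d\ge3$ and $s=1$ if $d\le2$. Then $s^{d+2}\le T$, so $\mu:=(Th^{d+2})^{-1/2}\le1$. Take uniform contexts, standard normal noise, and
$$r_\omega(x,c)=-\frac\mu2\big(x-\pi_\omega(c)\big)^2,\qquad\pi_\omega=\sum_{i\le m}\omega_i\phi_i\in\Pi.$$
These are unit instances, and $\pi_\omega$ is optimal at every context.

Flipping $\omega_i$ shifts the mean of $g_t$ by $2\mu|\phi_i(c_t)|$. By the chain rule, the divergence is $2T\mu^2\kappa h^{d+2}=2\kappa\le1/8$.

For each $i\le m$, consider the two integrals of $(y_t-\phi_i)^2$ and $(y_t+\phi_i)^2$ over the support of $\phi_i$. They sum to at least $2\int\phi_i^2$. Let $\hat\omega_{t,i}=1$ if the first is smaller, and $\hat\omega_{t,i}=-1$ otherwise. Condition (ii) then holds with $\Delta=\mu\kappa h^{d+2}/2$. Lemma 4 gives
$$\mathrm{Reg}_T\ge\tfrac3{16}\kappa\sqrt T\,s^{d/2-1}.$$
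For $d\ge3$, use $s\ge n_T^{1/d}/2$. For $d\le2$, the bound equals $\frac3{16}\kappa\sqrt T$.

*The logarithm for $d=2$.* Let $s=\lfloor\sqrt{n_T}\rfloor$, so that $m=s^2\le n$ and $s^2\le\sqrt T$. Keep $h$ and the centers $o_i$, and put $D_i(c)=\max\{\|c-o_i\|,h\}$. There are $O(j+1)$ centers whose sup-norm distance from $c$ lies in $[jh,(j+1)h)$. Hence, for an absolute constant $B_1$,
$$\sum_{i\le m}D_i(c)^{-2}\le B_1s^2\ln(2s).$$

Define $f_i=\beta\ln(2/D_i)$ with $\beta=(4B_1s^2\ln(2s))^{-1/2}$. Then $0<f_i\le\beta/D_i$, and $\|\nabla f_i\|\le\beta/D_i$ almost everywhere. Both $\sum_if_i^2$ and $\sum_i\|\nabla f_i\|^2$ are therefore at most $1/4$.

Take $k=n$, with $\phi_i=f_ie_i$ for $i\le m$ and $\phi_i\equiv e_i/(2\sqrt n)$ for $i>m$. This basis is orthogonal and has $R,\Lambda\le1$. On the disk $\|c-o_i\|\le h$, the function $f_i$ equals its maximum
$$A=\beta\ln(2s)=\frac{h\sqrt{\ln(2s)}}{2\sqrt{B_1}}.$$

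Let $w_i(c)=(1-2\|c-o_i\|/h)_+$. It is supported in square $i$, and $\int w_i\ge h^2/4$. Choose $\mu$ so that $\mu A=s/(4\sqrt T)\le h/4$, and set
$$r_\omega(x,c)=-\frac\mu2\sum_{i\le m}w_i(c)(x_i-\omega_iA)^2.$$
Contexts are uniform. When $c_t$ lies in square $i$, the noise is an independent standard normal multiple of $e_i$.

On $\mathcal X_\Pi$ we have $|x_i|\le A$ for $i\le m$. So $G\le2\mu A\le1$ and $L\le4\mu A/h\le1$, and these are unit instances. The policy $\sum_{i\le m}\omega_i\phi_i$ earns the maximal reward $0$ at every context.

Flipping $\omega_i$ affects the observation only when $c_t$ lies in square $i$. It then shifts the mean along $e_i$ by at most $2\mu A$. The divergence is at most $Th^2(2\mu A)^2/2=1/8$.

Define $\hat\omega_{t,i}$ by comparing $\int w_i(y_{t,i}-A)^2$ with $\int w_i(y_{t,i}+A)^2$, as above. Their sum is at least $2A^2\int w_i$, so (ii) holds with $\Delta=\mu A^2h^2/8$. Finally,
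$$Tm\Delta=\frac{\sqrt T\,sA}{32}=\frac{\sqrt{T\ln(2s)}}{64\sqrt{B_1}}.$$
Since $2s\ge\max\{2,\sqrt{n_T}\}$, we have $\ln(2s)\ge\frac13\ln(2n_T)$. Lemma 4 completes the proof. ∎

### 5.2 Proof of Theorem 3

Use the bump class with $s=\lfloor\min\{n,T\}^{1/d}\rfloor$, and put $\theta=\sqrt{m/T}\le1$. Let $r(x,c)=x$, with no noise. Only the context density is unknown:
$$p_\omega=1+\frac\theta h\sum_{i\le m}\omega_i\phi_i\in[\tfrac78,\tfrac98].$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence. For neighboring $\omega,\omega'$, the divergence of the histories is thus at most
$$T\int\frac{(p_\omega-p_{\omega'})^2}{p_{\omega'}}\le\frac{32}7T\theta^2\kappa h^d=\frac{32}7\kappa\le\frac18.$$

A policy with coefficients $\gamma$ has expected reward $\theta\kappa h^{d+1}\sum_{i\le m}\gamma_i\omega_i$. A proper algorithm fixes its coefficients $\gamma_{i,t}$ before seeing $c_t$. Its conditional regret in round $t$ is therefore
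$$\theta\kappa h^{d+1}\sum_{i\le m}(1-\gamma_{i,t}\omega_i).$$
Let $\hat\omega_{t,i}$ be the sign of $\gamma_{i,t}$, with either choice at zero. Then (ii) holds with $\Delta=\theta\kappa h^{d+1}$. Lemma 4 gives $\mathrm{Reg}_T\ge\frac38\kappa\sqrt Ts^{d/2-1}$, and $s\ge\min\{n,T\}^{1/d}/2$.

For the upper bound, disabling anchors makes $A_N=0$. Apply Lemma 3 to (7) with $q\le\min\{n,T\}$, and sum over the epochs. ∎

## 6 ADVERSARIAL CONTEXTS

We now prove Theorem 4. Adversarial contexts are not exchangeable, so we obtain the second-order error from Jensen's inequality instead. The algorithm is a vector-valued chaining tree [3, 11], stopped at about $T^{\frac d{d+2}}$ leaves. It handles the constraint by the reduction of [4].

**The algorithm.** Put $J=\lceil\frac d{d+2}\log_2T\rceil$, $\alpha_0=R$, and $\alpha_j=\Lambda\delta_{j-1}$ for $j\ge1$. Every cell $Q\in\mathcal P_j$ with $j\le J$ stores a vector $w_Q$, initially zero, in the centered ball of radius $\alpha_j$.

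In round $t$, let $x_t$ be the sum of $w_Q$ over the $J+1$ cells containing $c_t$, and play $y_t=\mathrm{Proj}_{\mathcal K}(x_t)$. Let $\nu_t$ be the unit vector along $x_t-y_t$, or zero if $x_t=y_t$. Update each of those cells by the rule of Lemma 2, with $D=2\alpha_j$ and the vector
$$\tilde g_t=g_t-\langle g_t,\nu_t\rangle_+\,\nu_t .$$
There are fewer than $4T^{\frac d{d+2}}$ cells, which gives the memory bound.

For $x\in\mathcal K$ we have $\langle\nu_t,x-y_t\rangle\le0$. Also $\langle\tilde g_t,x_t-y_t\rangle\le0$. Consequently
$$\langle g_t,x-y_t\rangle\le\langle\tilde g_t,x-y_t\rangle\le\langle\tilde g_t,x-x_t\rangle,\qquad\|\tilde g_t\|\le\|g_t\|.\tag{9}$$

**Approximation.** Fix a sample path and a $\Lambda$-Lipschitz map $\pi:C\to\mathcal K$. For each visited cell $Q$, let $\bar x_Q\in\mathcal K$ be the average of $\pi(c_t)$ over the rounds $t\le T$ with $c_t\in Q$. Write $\bar x_t=\bar x_Q$ for the leaf $Q\in\mathcal P_J$ containing $c_t$.

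In a visited leaf $Q$, fix $b\in Q\cap C$ and put $H_t(x)=r(x,c_t)-r(x,b)$. Summing over the rounds with $c_t\in Q$,
$$\sum_t\big[r(\pi(c_t),c_t)-r(\bar x_Q,c_t)\big]=\sum_t\big[r(\pi(c_t),b)-r(\bar x_Q,b)\big]+\sum_t\big[H_t(\pi(c_t))-H_t(\bar x_Q)\big].$$
The first sum on the right is nonpositive by Jensen's inequality. In the second, $H_t$ is $L\delta_J$-Lipschitz on $\mathcal K$, and $\|\pi(c_t)-\bar x_Q\|\le\Lambda\delta_J$. Adding over the leaves gives
$$\sum_{t=1}^T\big[r(\pi(c_t),c_t)-r(\bar x_t,c_t)\big]\le TL\Lambda\delta_J^2\le4dL\Lambda T^{\frac d{d+2}}.\tag{10}$$

**Learning.** Set $w_Q^*=\bar x_Q$ at the root, and $w_Q^*=\bar x_Q-\bar x_{\mathrm{parent}(Q)}$ at every other visited cell. The two terms of this difference are averages of $\pi$ over points of the parent cell. So $\|w_Q^*\|\le\alpha_j$ for $Q\in\mathcal P_j$. The sum of $w_Q^*$ over the cells containing $c_t$ is $\bar x_t$.

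Concavity and (9) give
$$r(\bar x_t,c_t)-r(y_t,c_t)\le\langle\tilde g_t,\bar x_t-x_t\rangle-\langle\epsilon_t,\bar x_t\rangle+\langle\epsilon_t,y_t\rangle.$$
Expand $\bar x_t$ and $x_t$ over the cells, and apply Lemma 2 in each cell. This yields
$$\sum_{t=1}^T\big[r(\bar x_t,c_t)-r(y_t,c_t)\big]\le\sum_{j=0}^J\alpha_j\sum_{Q\in\mathcal P_j}\bigg[\Big(8\sum_{t:c_t\in Q}\|g_t\|^2\Big)^{1/2}+\Big\|\sum_{t:c_t\in Q}\epsilon_t\Big\|\bigg]+\sum_{t=1}^T\langle\epsilon_t,y_t\rangle.$$

The right side does not depend on $\pi$, and its last sum has mean zero. Let $T_Q$ be the number of visits to $Q$. The vectors $\mathbf 1\{c_t\in Q\}\epsilon_t$ are martingale differences, so the bracket has expectation at most
$$(\sqrt8\,S+\sigma)\sqrt{\mathbb ET_Q}\le4S\sqrt{\mathbb ET_Q}.$$
By Cauchy–Schwarz, $\sum_{Q\in\mathcal P_j}\sqrt{\mathbb ET_Q}\le\sqrt{2^jT}$. The expectation of the right side is thus at most
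$$4S\sqrt T\sum_{j=0}^J\alpha_j2^{j/2}\lesssim S\sqrt T\Big(R+\sqrt d\,\Lambda\,2^{J(\frac12-\frac1d)}\Big)\lesssim S\big(R+\sqrt d\,\Lambda\big)T^{\frac d{d+2}},$$
where we used $d\ge3$. Together with (10), this proves Theorem 4. ∎
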